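\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\title{Secure Lossless Compression and Key Generation with\\ Coded Side Information at the Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure lossless compression is studied when the eavesdropper receives, besides the public message and her own side information, rate-limited descriptions from sensors under her control. These sensors may use arbitrary block codes designed with knowledge of the legitimate code, but they do not hear the public message. For finite memoryless sources and randomized encoding, the compression-equivocation region is determined in single-letter form. The result holds for one sensor with an arbitrary joint distribution, and for any number of sensors whose observations are conditionally independent given the source and the eavesdropper's side information. No ordering between the legitimate and the adversarial observations is assumed. For one sensor, the secret key capacity with a single public message of unrestricted rate is also determined, in both the source model and the channel model. This extends the forward key capacities of Ahlswede and Csisz\'ar to an eavesdropper with bounded storage. Each formula is a game between test channels, whose value can be computed to any accuracy. An example shows that replacing a sensor of rate $R$ by the worst memoryless channel carrying $R$ bits can overestimate the security.
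\end{abstract}

\section{Introduction}
Suppose that a sensor (Alice) reports its measurements over a public link to an access point (Bob) that holds correlated measurements. An eavesdropper (Eve) need not rely only on what she observes herself. She can capture or plant other sensors, which we call spies. A spy may have a better view of the source than Bob, but it has a small memory or a slow link to Eve, so it must compress what it sees. It is free to do so in whichever way harms Alice most. We ask how much secrecy survives.

Two simple arguments give partial answers. One hands Eve the spies' entire observations and relies on their noise. The other subtracts the spies' rates from the equivocation and relies on their limited memory. Both can give zero when the true answer is positive.

Secrecy from noise originates with the wiretap channel \cite{Wyner,CK78} and with key agreement from correlated observations \cite{Maurer93,AC}. Ahlswede and Csisz\'ar \cite{AC} found the key capacity under one-way public communication. For lossless compression with uncoded side information at Bob and Eve, the optimal equivocation was found by Prabhakaran and Ramchandran \cite{PR} and by G\"und\"uz, Erkip and Poor \cite{GEP}. The latter paper also lets a rate-limited helper supply Bob's side information. Its inner bound requires a long Markov chain through the auxiliary variables of the two encoders, which its outer bound does not provide. That model is studied further in \cite{TUR,VP}. In all these works, whatever side information Eve has is memoryless, with a law fixed in advance.

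Secrecy from limited memory originates with Maurer's bounded storage model \cite{Maurer92}, in which Eve keeps an arbitrary function of bounded length. Ding \cite{Ding} and Dodis and Smith \cite{DS} gave constructions that tolerate errors between Alice's and Bob's observations. The closest result to ours is that of Watanabe and Oohama \cite{WO}. They determined the key rate against an eavesdropper who stores a function of a noisy observation, when Alice and Bob hold \emph{identical} sequences; see also \cite{OS}. When the sequences differ, Alice must send a message of positive rate. This message leaks information, and it also helps Eve to decompress what the spies stored. To our knowledge, no general capacity result was known in this case.

In this paper, we move the helper of \cite{GEP} to Eve's side and solve the resulting problem for finite alphabets. We first find the compression-equivocation region for one arbitrary spy, or for any number of conditionally independent spies. We then find the one-way key capacity against one arbitrary spy, for sources and for channels. Throughout, Alice may randomize, and the spies encode without hearing her message.

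The long Markov chain of \cite{GEP} appears again, but here the bounds meet, because the encoders are opponents. In each half of the proof, one side's arbitrary code has to be analyzed only against a memoryless strategy of the other side, and a minimax argument joins the halves. For keys this is not enough, since the spy must commit to one test channel for the whole block. We overcome this by constructing a continuous path of test channels and showing that every protocol above capacity is broken somewhere along it.

Several tools are borrowed. The spies' auxiliary variables in Appendix \ref{App2} are those of Courtade and Weissman \cite{CW}. The seeded binning there follows \cite{YAG}, the attack uses the exponential races of \cite{LA}, and the variance estimate in Lemma \ref{l:typ} is in the spirit of \cite{PV}.

\section{System Model}
Alice, Bob and Eve observe $A^N$, $B^N$ and $E^N$, and spy $k\in[m]=\{1,\ldots,m\}$ observes $D_k^N$. The subscripts $k$ and $S\subseteq[m]$ refer to spies, while $i$ refers to time. The observations are independent and identically distributed (i.i.d.) over finite alphabets, from which letters of probability zero are removed. We assume that
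\begin{equation}
p(d_1,\ldots,d_m|a,e)=\prod_{k=1}^m p(d_k|a,e). \label{ci}
\end{equation}
For $m=1$ this is no restriction. Logarithms are to base two, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$.

A \emph{code} consists of a randomized encoder, which produces a public message $J\in\mathcal J$ from $A^N$ and private randomness, and a decoder, which estimates $A^N$ from $(J,B^N)$ with error probability $P_e$. The spies have fixed rates $R_1,\ldots,R_m\ge0$. An \emph{attack} is a collection $g$ of maps
\[
g_k:\mathcal D_k^N\to\{1,\ldots,\lfloor 2^{NR_k}\rfloor\},\qquad L_k=g_k(D_k^N).
\]
The attack may depend on the code. Eve observes $(J,E^N,L)$, where $L=(L_1,\ldots,L_m)$.

\begin{defn}
The pair $(R_A,\Delta)$ is \emph{achievable} if there is a sequence of codes with $P_e\to0$,
\[
\limsup_{N\to\infty}\frac1N\log|\mathcal J|\le R_A
\quad\text{and}\quad
\liminf_{N\to\infty}\ \min_g\frac1N H(A^N|J,E^N,L)\ge\Delta .
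\]
\end{defn}

For key generation we take $m=1$ and write $D$ and $R$ for $D_1$ and $R_1$. In the \emph{source model}, Alice produces a key $K$ and a public message $J$ from $A^N$ and private randomness. In the \emph{channel model}, she chooses the joint law of $(A^N,J,K)$ and sends $A^N$ over a memoryless channel $p(b,e,d|a)$. In both models $J$ ranges over an arbitrary finite set, and Bob estimates $K$ from $(J,B^N)$.

\begin{defn}
A key rate $R_K$ is \emph{achievable} if there is a sequence of such protocols, with keys of $\lfloor NR_K\rfloor$ bits, for which Bob's error probability vanishes and
\begin{equation}
\max_g\ \big\|p_{K,J,E^N,L}-p_{\rm unif}\times p_{J,E^N,L}\big\|_{\rm TV}\to0 . \label{sec}
\end{equation}
The \emph{forward key capacity} is the supremum of the achievable key rates.
\end{defn}

\section{Coded Side Information at Eve}
For a side information variable $Z$, let
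\begin{equation}
\delta(Z)=\max_{U-A-(B,Z)}\{I(A;B|U)-I(A;Z|U)\},
\end{equation}
where $|\mathcal U|\le|\mathcal A|$ suffices. This is the optimal equivocation when Eve observes $Z^N$ uncoded \cite{PR,GEP}.

\begin{thm}\label{t:eq}
Under (\ref{ci}), the pair $(R_A,\Delta)$ is achievable if and only if $R_A\ge H(A|B)$ and $\Delta\le\Delta^*$, where
\begin{equation}
\Delta^*=\inf_{\bV}\ \max_{S\subseteq[m]}\Big\{\delta(E,Q,V_{S^c})-\sum_{k\in S}\big[R_k-I(V_k;D_k|A,E,Q)\big]\Big\}. \label{main}
\end{equation}
The infimum is over finite-valued $\bV=(Q,V_1,\ldots,V_m)$ generated from the sources according to $p(q)\prod_k p(v_k|d_k,q)$.

Moreover, for every $\eta>0$ and every sequence of codes with $P_e\to0$, there are attacks that let Eve place $A^N$ in a list of size $2^{N(\Delta^*+\eta)}$ with probability tending to one.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{App2}.
\end{IEEEproof}

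In (\ref{main}), the descriptions of the spies in $S^c$ act as uncoded side information. Each spy in $S$ lowers the equivocation by its rate, less the part spent on describing its own observation noise. Alice's best auxiliary variable depends on $S$ and on the attack, neither of which she knows. She therefore draws it at random, and the equivocation is an average over this draw.

We do not have a cardinality bound under which the infimum is attained. However, Appendix \ref{App4} bounds the alphabets needed for any prescribed accuracy. Without spies, Theorem \ref{t:eq} is the result of \cite{PR,GEP}. When $B=A$ and $E$ is constant, (\ref{main}) is the distortion-rate function of the CEO problem under logarithmic loss \cite{CW}.

The optimization over $\bV$ disappears when the spies observe parts of the source.

\begin{cor}\label{c:det}
If each $D_k$ is a function of $(A,E)$, then
\[
\Delta^*=\max_{S\subseteq[m]}\Big\{\delta(E,D_{S^c})-\sum_{k\in S}R_k\Big\}.
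\]
\end{cor}
\begin{IEEEproof}
The mutual informations in (\ref{main}) vanish. By data processing, the choice $V_k=D_k$ minimizes every $\delta$ term.
\end{IEEEproof}

One might expect a spy of rate $R$ to be equivalent to the worst memoryless observation $V$ with $I(V;D)\le R$. The following example shows that it can be stronger. Let $A$ be uniform on $\{0,1,2\}$, let $D=1\{A=0\}$ and $B=1\{A=1\}$, and let $E$ be constant. Then $\delta(E)=h(1/3)$. Also $\delta(D)=\max_U\{H(B|U)-H(D|U)\}=H(B|D)=2/3$, attained by $U=D$. Corollary \ref{c:det} gives
\[
\Delta^*=h(1/3)-R\qquad\text{for }0<R\le1/4 .
\]

Now take any test channel $p(v|d)$ with $x=I(V;D)\le R$, and let $\tau$ be the total variation distance between its two rows. It is a degraded version of an erasure channel with erasure probability $1-\tau$, so $x\le\tau$. Let $U$ be $0$ when $A=0$, $1$ when $A=2$, and a fair bit when $A=1$. Then $U$ is independent of $B$, and each $p_{V|U=u}$ is at distance $\tau/3$ from $p_V$. Pinsker's inequality gives $I(U;V)\ge\tau^2/4$. Hence
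\[
\delta(V)\ge h(1/3)-x+x^2/4\ge \Delta^*+R^2/4 .
\]
A design based on the memoryless model would thus promise more equivocation than any code can deliver.

\section{Secret Key Generation}
We now turn to the stronger requirement (\ref{sec}). Consider finite-valued auxiliary variables $\bW=(T,U,W)$ and $V$ with joint law
\[
p(a,b,e,d)\,p(w|a)\,p(u|w)\,p(t|u)\,p(v|d),
\]
and define
\begin{align}
\phi_1&=I(W;B|T)-I(W;E|T)-R+I(V;D|W,E),\\
\phi_2&=I(W;B|U)-I(W;E,V|U).
\end{align}

\begin{thm}\label{t:key}
For every finite source $p(a,b,e,d)$ and every $R\ge0$, the forward key capacity of the source model is
\begin{equation}
C=\sup_{\bW}\ \inf_V\ \max\{\phi_1,\phi_2\}. \label{key}
\end{equation}
For every finite channel $p(b,e,d|a)$, the forward key capacity of the channel model is given by (\ref{key}) with the supremum taken over $p(a)$ as well.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{App3}.
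\end{IEEEproof}

Alice announces $T^N$, and then bins $U^N$ and $W^N$ separately. The bound $\phi_1$ charges her for the spy's rate and uses the fact that $U^N$ is only binned. The bound $\phi_2$ holds even if Eve learns $U^N$ and the spy's description in full. The same protocol achieves both bounds at once. For $R=0$, the theorem gives the forward key capacities of \cite{AC}. In the source model with $B=A$ and constant $E$, it gives $H(A)-\max\{I(A;V):I(D;V)\le R\}$, the rate of \cite{WO}.

As an example, let $A$ be a fair bit and let $E$ be constant. Let $B$ and $D$ be the outputs of binary symmetric channels with input $A$ and crossover probabilities $p_B,p_D\le1/2$. For $0\le R\le1$, define $s\in[0,1/2]$ by $h(s)=1-R$, and write $x*y=x(1-y)+y(1-x)$. Then, in both models,
\begin{equation}
C=\Delta^*=\big[h(p_D*s)-h(p_B)\big]^+ . \label{bsc}
\end{equation}

For the lower bound, take $W=A$ and constant $T,U$. This gives $\max\{\phi_1,\phi_2\}=I(A;B)-I(A;V)+[I(V;D)-R]^+$. By Mrs.\ Gerber's lemma \cite{WZ}, $I(A;V)\le\Gamma(I(V;D))$, where $\Gamma(x)=1-h(p_D*h^{-1}(1-x))$. This function is concave and nondecreasing, with $0\le\Gamma(x)\le x$, so its slope is at most one. The maximum is therefore at least $I(A;B)-\Gamma(R)$.

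For the upper bound, pass $D$ through a binary symmetric channel with crossover probability $s$. Then $\phi_1\le I(W;B|T)-I(W;V|T)$, so $\phi_1$ and $\phi_2$ are both at most the secrecy capacity of the binary symmetric wiretap channel from $A$ to $(B,V)$. The same two arguments with $W=A$ apply to (\ref{main}).

If $0<p_D=p_B<1/2$, then (\ref{bsc}) is positive for every $R<1$. Both simple arguments of the Introduction give zero once $R\ge1-h(p_B)$.

\section{Conclusion}
We have characterized secure lossless compression against one arbitrary spy or several conditionally independent spies, and one-way key generation against one spy. The formulas show how noise and limited storage combine to provide secrecy. Our results do not cover spies that hear Alice's message before encoding, several spies that violate (\ref{ci}), or key generation over a rate-limited public link.

\appendices
\section{Preliminary Lemmas}\label{App1}
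Write $\imath(X|Y)=-\log p(X|Y)$. For sequences of random variables, $X_N\lesssim Y_N$ means that $P(X_N>Y_N+\eta N)\to0$ for every $\eta>0$. We use the following standard facts.
\begin{itemize}
\item[(F1)] $\imath(X|Y,Z)\lesssim\imath(X|Y)$, since $\Ex[p(X|Y)/p(X|Y,Z)]\le1$.
\item[(F2)] Suppose that, with probability tending to one, $M$ lies in a set of size at most $2^{N\rho}$ determined by $Y$. Then $\imath(M|Y)\lesssim N\rho$, and so $\imath(X|Y)\le\imath(X,M|Y)\lesssim\imath(X|Y,M)+N\rho$.
\item[(F3)] Changing the law of $(X,Y)$ by $\epsilon\le1/2$ in total variation changes $H(X|Y)$ by at most $2\epsilon\log|\mathcal X|+2h(\epsilon)$, whatever the alphabet of $Y$ \cite{Winter}.
\item[(F4)] For arbitrary random variables \cite{CKbook},
\[
H(B^N|M)-H(Z^N|M)=\sum_i\big[H(B_i|M,B^{i-1},Z_{i+1}^N)-H(Z_i|M,B^{i-1},Z_{i+1}^N)\big].
\]
\item[(F5)] Let $K\in\mathcal K$ be a random two-universal hash of $X$. Its distance in total variation from a uniform variable independent of $Z$ and of the hash function is at most $P(\imath(X|Z)<\tau)+\frac12\sqrt{|\mathcal K|2^{-\tau}}$, for every $\tau$ (the leftover hash lemma \cite{TW}).
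\end{itemize}

\begin{lem}\label{l:mm}
Let $\mathcal X$ be finite, and suppose that the vectors $(F(x,y))_{x\in\mathcal X}$ form a bounded convex set as $y$ varies. Then there is a distribution $\pi$ on $\mathcal X$ with
\[
\inf_y\sum_x\pi(x)F(x,y)=\inf_y\max_xF(x,y).
\]
\end{lem}
\begin{IEEEproof}
Let $c$ be the right side. The convex set is disjoint from the open orthant $\{z:z_x<c\text{ for all }x\}$. The normal of a separating hyperplane is nonnegative, and we normalize it to obtain $\pi$.
\end{IEEEproof}

Below, $y$ is the spies' choice of test channels. Convexity holds because two choices can be mixed by an independent coin whose outcome is appended to $Q$, or to $V$.

The next lemma turns entropy inequalities into bounds that hold with high probability.

\begin{lem}\label{l:typ}
Let $Y^N$ be the output of a finite memoryless channel with input $X^N$, and let $M$ be finite-valued with $M-X^N-Y^N$. Let
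\[
\Xi=\sum_l c_l\,\imath(M_l,Y_{[l]}^N)
\]
be a finite sum, where $M_l$ is a function of $(M,X^N)$ and $Y_{[l]}^N$ is obtained by applying a fixed function to each letter of $Y^N$. Suppose that a function $\psi(M,X^N)$ satisfies
\begin{equation}
\sum_l c_lH_q(M_l,Y_{[l]}^N)\le\Ex_q\psi \label{hyp}
\end{equation}
for every law $q$ of $(M,X^N)$, the channel being unchanged. Then $\Ex[\Xi-\psi]^+=O(\sqrt N\log N)$, with a constant depending only on $\sum_l|c_l|$ and $|\mathcal Y|$. In particular, $\Xi\lesssim\psi$.
\end{lem}
\begin{IEEEproof}
Let $\bar\Xi=\Ex[\Xi|M,X^N]$ and $G=\{\bar\Xi>\psi\}$. If $P(G)>0$, let $q$ be the true law $p$ conditioned on $G$. For $O=(M_l,Y_{[l]}^N)$,
\[
\Ex[1_G\,\imath(O)]-P(G)H_q(O)=P(G)\,D(q_O\|p_O)\in[0,1],
\]
because $q_O\le p_O/P(G)$. Thus (\ref{hyp}) gives $\Ex[\bar\Xi-\psi]^+=\Ex[1_G(\Xi-\psi)]\le\sum_l|c_l|$.

It remains to bound $\Ex|\Xi-\bar\Xi|$, which we do term by term. Form $\tilde Y^N$ by replacing each letter of $Y_{[l]}^N$, independently with probability $\theta=N^{-1/2}$, by a uniform letter. Then
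\[
\imath(M_l,Y_{[l]}^N)-\imath(M_l,\tilde Y^N)=\imath(Y_{[l]}^N|M_l,\tilde Y^N)-\imath(\tilde Y^N|M_l,Y_{[l]}^N).
\]
Both terms on the right are nonnegative, with means at most $N(h(\theta)+\theta\log|\mathcal Y|)=O(\sqrt N\log N)$. Changing one letter of $\tilde Y^N$ changes $\imath(M_l,\tilde Y^N)$ by at most $\log(|\mathcal Y|/\theta)$, and these letters are independent given $(M,X^N)$. By the Efron--Stein inequality, the conditional variance of $\imath(M_l,\tilde Y^N)$ is at most $N\log^2(|\mathcal Y|/\theta)$. The triangle inequality completes the proof.
\end{IEEEproof}

The last lemma constructs the attacks.

\begin{lem}\label{l:att}
Let $(X,Y,D_1^N,\ldots,D_m^N)$ have any law on finite sets. Generate $Q^N$ and the $V_k^N$ memorylessly according to $p(q)\prod_kp(v_k|d_k,q)$. For real numbers $r,s_1,\ldots,s_m$, let $\mathcal G$ be the event that
\begin{align}
\imath(V_k^N|D_k^N,Q^N)&\ge Ns_k&&\text{for all }k,\label{ga}\\
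\imath(X,V_S^N|Y,Q^N,V_{S^c}^N)&\le N\Big(r+\sum_{k\in S}(R_k+s_k)\Big)&&\text{for all }S\subseteq[m].\label{gb}
\end{align}
Then there are an attack and a list $\Lambda(Y,L)$ of size at most $(3N)^{m+1}2^{Nr}$ with $P(X\in\Lambda)\ge P(\mathcal G)-(m+1)/N$.
\end{lem}
\begin{IEEEproof}
For each $k$ and each $v\in\mathcal V_k^N$, draw independently a unit exponential variable $\xi_k(v)$ and a uniform bin $b_k(v)\in\{1,\ldots,\lfloor2^{NR_k}\rfloor\}$. Spy $k$ lets $V_k^N$ be the minimizer of $\xi_k(v)/p(v|D_k^N,Q^N)$, with minimum $\tau_k$, and sends $L_k=b_k(V_k^N)$.

Given $X$, $Y$, the spies' observations and $Q^N$, the $m$ races are independent. Each $V_k^N$ has exactly the required law, and $\tau_k$ is a unit exponential. Given also $(V_k^N,\tau_k)$, every other $\xi_k(v)$ is a unit exponential plus a nonnegative constant. It is therefore at most $z$ with probability at most $z$.

Call $(x,v_1,\ldots,v_m)$ a candidate if it satisfies (\ref{gb}) and, for all $k$,
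\begin{equation}
\xi_k(v_k)\le N2^{-Ns_k}\quad\text{and}\quad b_k(v_k)=L_k. \label{test}
\end{equation}
On $\mathcal G$, the true tuple is a candidate unless some $\tau_k$ exceeds $N$, which has probability at most $m/N$.

Consider the tuples with $v_k\ne V_k^N$ exactly for $k\in S$. At most $2^{N(r+\sum_{k\in S}(R_k+s_k))}$ of them satisfy (\ref{gb}) for this $S$. Each passes (\ref{test}) with conditional probability at most $\prod_{k\in S}2N2^{-N(R_k+s_k)}$. The expected number of candidates is thus at most $(1+2N)^m2^{Nr}$.

Eve lists the $x$-components of the candidates. She outputs the empty list if there are more than $N(1+2N)^m2^{Nr}$ of them, which has probability at most $1/N$. Finally, $(Q^N,\xi,b)$ is independent of $(X,Y,D_1^N,\ldots,D_m^N)$, so we may fix a value that performs at least as well as the average.
\end{IEEEproof}

\section{Proof of Theorem \ref{t:eq}}\label{App2}
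Put $Z_S=(E,Q,V_{S^c})$ and
\[
F(S,U;\bV)=H(A|U,Z_S)-H(A|U,B)-\sum_{k\in S}\big[R_k-I(V_k;D_k|A,E,Q)\big],
\]
so that $\Delta^*=\inf_{\bV}\max_{S,U}F$. We write $A_{\setminus i}$ for $A^N$ with its $i$th letter removed.

\emph{Achievability, step 1: a code for each $U$.} Fix $p(u|a)$ and $\eta>0$. For large $N$ we construct a code of rate at most $H(A|B)+\eta$, with $P_e\to0$, that has the following property. For every finite-valued $Z$ such that $(A^N,Z)$ is independent of Alice's private randomness,
\begin{equation}
H(A^N|J,Z)\ge\sum_iH(A_i|U_i,A_{\setminus i},Z)-N\big(H(A|U,B)+\eta\big). \label{univ}
\end{equation}
On the right, $U_i$ is drawn from $A_i$ through $p(u|a)$ with fresh randomness.

Let $\gamma>0$, and first let $(U^n,A^n,B^n)$ be i.i.d. Let $\Omega$ and $J'$ be bin indices of $U^n$ at rates $[H(U|A)-\gamma]^+$ and $I(U;A|B)+2\gamma$. These rates sum to more than $H(U|B)$. Let $J''$ be a bin index of $A^n$ at rate $H(A|U,B)+\gamma$. By (F5) and Slepian--Wolf random binning, the bins can be fixed so that two properties hold. First, the law of $(\Omega,A^n)$ is within $o(1)$ of $p_{\rm unif}\times p_{A^n}$. Second, $A^n$ can be recovered from $(\Omega,J',J'',B^n)$ with vanishing error probability. Call this the ideal system.

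The actual encoder splits $A^N$ into $t$ blocks $A_{(1)},\ldots,A_{(t)}$ of length $n=\lfloor N/t\rfloor$, with $t$ fixed, and sends the leftover letters uncoded. It draws a single uniform seed $\Omega$. In each block $b$ it draws $U_{(b)}$ from the ideal conditional law given $(A_{(b)},\Omega)$, chosen arbitrarily where that law is undefined. It sends $\Omega$ and all the pairs $(J_b',J_b'')$. In each block the law is within $o(1)$ of the ideal one, so $P_e\to0$. The rate is at most $H(A|B)+3\gamma+t^{-1}\log|\mathcal U|+o(1)$.

Let $O_b$ consist of $Z$ and all source letters outside block $b$. Given $(\Omega,O_b)$, the indices of the other blocks are generated by independent randomness. Hence
\begin{align*}
H(A^N|J,Z)&\ge\sum_bH(A_{(b)}|\Omega,J_b',J_b'',O_b)\\
&\ge\sum_b\big[H(A_{(b)}|\Omega,U_{(b)},O_b)-n(H(A|U,B)+\gamma)\big].
\end{align*}
Since $O_b-A_{(b)}-(\Omega,U_{(b)})$ is a Markov chain, (F3) lets us pass to the ideal system at a cost $o(n)$ that is uniform in $Z$. There $\Omega$ is a function of $U_{(b)}$, and the test channel is memoryless. The chain rule then gives
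\[
H(A_{(b)}|U_{(b)},O_b)\ge\sum_{i\text{ in block }b}H(A_i|U_i,A_{\setminus i},Z).
\]
Taking $\gamma$ small and $t$ large proves the claim.

\emph{Step 2: an arbitrary attack.} Given $g$, let $\sigma$ be an independent uniform time index, and set
\[
Q=(\sigma,A_{\setminus\sigma},E_{\setminus\sigma}),\qquad V_k=(L_k,D_{k,1},\ldots,D_{k,\sigma-1}).
\]
Identify the single-letter sources with the letters at time $\sigma$. They are independent of $Q$. Given $Q$, by (\ref{ci}), the spies' observations at the other times are independent across spies and independent of the letters at time $\sigma$. Thus $\bV$ has the form required in the theorem. It depends only on $g$, and not on $U$ or $S$. By the chain rule,
\[
H(L_k|A^N,E^N)=I(L_k;D_k^N|A^N,E^N)=N\,I(V_k;D_k|A,E,Q).
\]
Given $(A^N,E^N)$, the variables $J,L_1,\ldots,L_m$ are independent. So for every $S$, the code of step 1 satisfies
\begin{align}
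H(A^N|J,E^N,L)&=H(A^N|J,E^N,L_{S^c})-I(A^N;L_S|J,E^N,L_{S^c})\nonumber\\
&\ge H(A^N|J,E^N,L_{S^c})-\sum_{k\in S}\big[NR_k-H(L_k|A^N,E^N)\big]\nonumber\\
&\ge N\big(F(S,U;\bV)-\eta\big). \label{each}
\end{align}
The last step applies (\ref{univ}) with $Z=(E^N,L_{S^c})$, and then conditions the $i$th term further on the past observations of the spies in $S^c$.

\emph{Step 3: a random choice of code.} By (F3), there is a finite set $\mathcal X$ of pairs $(S,U)$, with $|\mathcal U|\le|\mathcal A|$, on which $\max_{S,U}F$ is attained to within $\eta$ for every $\bV$. Lemma \ref{l:mm} gives a distribution $\pi$ on $\mathcal X$ with $\sum_x\pi(x)F(x;\bV)\ge\Delta^*-\eta$ for every $\bV$. Alice draws $(S,U)$ from $\pi$, announces it with $O(1)$ bits, and uses the code for $U$. The attack cannot depend on this draw. Averaging (\ref{each}) therefore gives an equivocation rate of at least $\Delta^*-2\eta$ against every attack. Letting $\eta\to0$ slowly proves achievability.

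\emph{Converse.} Fano's inequality gives $R_A\ge H(A|B)$. Fix $\bV$, let $\Phi$ be the maximum in (\ref{main}), and consider any codes with $P_e\to0$.

Fix $S$, write $Z=Z_S$, and regard $(B,Z)$ as the output of a channel with input $A$. As a function of the input law, $\delta(Z)$ is concave, because a mixture can be absorbed into $U$. Since $p_A$ has full support, there is a supporting function $\ell:\mathcal A\to\mathbb R$. That is, $\Ex\,\ell(A)$ dominates this concave function at every input law, with equality at $p_A$.

For any law $q$ of $(J,A^N)$, identity (F4) with $U=(\sigma,J,B^{\sigma-1},Z_{\sigma+1}^N)$ gives
\[
H_q(A^N|J,Z^N)-H_q(A^N|J,B^N)=N\big[I_q(A_\sigma;B_\sigma|U)-I_q(A_\sigma;Z_\sigma|U)\big]\le\Ex_q\sum_i\ell(A_i).
\]
Let $\varepsilon(J,A^N)$ be Bob's conditional error probability. By Fano's inequality, (\ref{hyp}) holds for $\Xi=\imath(A^N|J,Z^N)$ and
\[
\psi=\sum_i\ell(A_i)+1+N\varepsilon(J,A^N)\log|\mathcal A|.
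\]
Under the true law, $\psi\lesssim N\delta(Z)$. Lemma \ref{l:typ} thus gives $\imath(A^N|J,Z_S^N)\lesssim N\delta(Z_S)$. By (\ref{ci}) and the law of large numbers,
\[
\imath(A^N,V_S^N|J,Z_S^N)\lesssim N\Big(\delta(Z_S)+\sum_{k\in S}H(V_k|A,E,Q)\Big).
\]
Apply Lemma \ref{l:att} with $X=A^N$, $Y=(J,E^N)$, $s_k=H(V_k|D_k,Q)-\eta$ and $r=\Phi+(2m+1)\eta$. Since $H(V_k|A,E,Q)-H(V_k|D_k,Q)=I(V_k;D_k|A,E,Q)$, we have $P(\mathcal G)\to1$. Eve therefore finds $A^N$ in a list of size $2^{Nr+o(N)}$ with probability tending to one, and so $H(A^N|J,E^N,L)\le Nr+o(N)$. As $\bV$ and $\eta$ are arbitrary, both converse claims follow. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t:key}}\label{App3}
We may assume that $T$ is a function of $U$ and $U$ is a function of $W$, since adjoining $T$ to $U$, and both to $W$, changes neither $\phi_1$ nor $\phi_2$. For $\lambda\in[0,1]$, put $\mu=1-\lambda$ and $F_\lambda(\bW,V)=\lambda\phi_1+\mu\phi_2$.

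\emph{Achievability.} The channel model reduces to the source model by using i.i.d.\ inputs. Fix $\bW$ with $c=\inf_V\max\{\phi_1,\phi_2\}>0$. By Lemma \ref{l:mm}, there is a $\lambda$ with $\inf_VF_\lambda=c$. Write
\[
Y=(W,E),\quad Z=(U,E),\quad a_1=H(W|T,E)-H(W|T,B),\quad a_2=H(W|U,E)-H(W|U,B).
\]
Then $\phi_1=a_1-R+I(V;D|Y)$ and $\phi_2=a_2-I(V;D|Z)+I(V;D|Y)$.

Keep the channel $p(y|d)$ fixed. For a law $q$ of $D$, let $\omega(q)=H_q(D|Y)-\mu H_q(D|Z)$, and let $\hat\omega$ be the upper concave envelope of $\omega$. Since $\mu I(V;D|Z)-I(V;D|Y)=\Ex\,\omega(p_{D|V})-\omega(p_D)$, we have
\begin{equation}
c=\lambda(a_1-R)+\mu a_2-\big[\hat\omega(p_D)-\omega(p_D)\big]. \label{cval}
\end{equation}
Let $\ell:\mathcal D\to\mathbb R$ support $\hat\omega$ at $p_D$, and consider any sequence of attacks. Under any law of $D^N$, the variable $V_i=(L,D^{i-1},Y_{i+1}^N)$ satisfies $V_i-D_i-Y_i$. Because the channel is memoryless and $Z$ is a function of $Y$,
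\[
H(D^N|L,Y^N)=\sum_iH(D_i|Y_i,V_i),\qquad H(D^N|L,Z^N)\ge\sum_iH(D_i|Z_i,V_i).
\]
Therefore $H(D^N|L,Y^N)-\mu H(D^N|L,Z^N)\le\Ex\sum_i\ell(D_i)$ under every such law. Lemma \ref{l:typ}, with input $D^N$, gives
\[
\imath(D^N|L,Y^N)-\mu\,\imath(D^N|L,Z^N)\lesssim N\hat\omega(p_D).
\]
As $L$ is a function of $D^N$, we have $\imath(D^N|L,Y^N)=\imath(D^N|Y^N)-\imath(L|Y^N)$, and likewise for $Z^N$. By the law of large numbers,
\begin{equation}
\mu\,\imath(L|Z^N)-\imath(L|Y^N)\lesssim N\big[\hat\omega(p_D)-\omega(p_D)\big]. \label{leak}
\end{equation}

Alice generates $W^N$ memorylessly from $A^N$. She sends a message $J_0$ consisting of $T^N$, a bin index of $U^N$ at rate $H(U|T,B)+\eta$, and a bin index of $W^N$ at rate $H(W|U,B)+\eta$. For suitable fixed bins, Bob recovers $W^N$ with vanishing error probability.

We bound $\zeta=\imath(W^N|J_0,E^N,L)$ in two ways. Removing both bin indices by (F2) gives
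\begin{align}
\zeta&\gtrsim\imath(W^N|T^N,E^N,L)-N\big(H(W|T,B)+2\eta\big)\nonumber\\
&=\imath(W^N|T^N,E^N)+\imath(L|Y^N)-\imath(L|T^N,E^N)-N\big(H(W|T,B)+2\eta\big)\nonumber\\
&\gtrsim N(a_1-R-2\eta)+\imath(L|Y^N). \label{b1}
\end{align}
Revealing $U^N$ by (F1), and then removing the last bin index by (F2), gives
\begin{align}
\zeta&\gtrsim\imath(W^N|Z^N,L)-N\big(H(W|U,B)+\eta\big)\nonumber\\
&\gtrsim N(a_2-\eta)+\imath(L|Y^N)-\imath(L|Z^N). \label{b2}
\end{align}
Add $\lambda$ times (\ref{b1}) to $\mu$ times (\ref{b2}), and use (\ref{leak}) and (\ref{cval}). The result is $\zeta\gtrsim N(c-2\eta)$. This holds for every sequence of attacks, and hence uniformly over attacks. Alice appends a random two-universal hash function to $J_0$, and lets $K$ be the hash of $W^N$ of length $\lfloor N(c-3\eta)\rfloor$. By (F5), condition (\ref{sec}) holds.

\emph{Converse, step 1: a dual formula.} Let $C$ denote the right side of (\ref{key}). In the channel model, $\bW$ is understood to include the choice of $p(a)$. Put $\Psi_\lambda(V)=\sup_{\bW}F_\lambda(\bW,V)$. We claim that
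\begin{equation}
C=\sup_{0\le\lambda\le1}\ \inf_V\Psi_\lambda(V). \label{dual}
\end{equation}
The inequality ``$\le$'' follows from Lemma \ref{l:mm} applied to $\{\phi_1,\phi_2\}$ for each $\bW$. For the other direction, expand
\begin{align}
\phi_1&=[H(B|T)-H(E|T)]-[H(B|W)-H(E,V|W)]-H(V|D)-R,\label{e1}\\
\phi_2&=[H(B|U)-H(E,V|U)]-[H(B|W)-H(E,V|W)].\label{e2}
\end{align}
Maximizing $F_\lambda$ over $(T,U,W)$ thus amounts to taking three nested concave envelopes on the simplex over $\mathcal A$. So $|\mathcal T|\le|\mathcal A|$, $|\mathcal U|\le|\mathcal A|^2$ and $|\mathcal W|\le|\mathcal A|^3$ suffice in $\Psi_\lambda$.

In the definitions of $\phi_1$ and $\phi_2$, the variable $V$ enters only through $H(D|W,E,V)$ and $H(W|U,E,V)$. By (F3), a finite set of choices of $\bW$ attains $\Psi_\lambda(V)$ to within $\eta$ for all $\lambda$ and $V$. Apply Lemma \ref{l:mm} to this set. The resulting mixture is itself a choice of $\bW$, with the mixing variable included in $T$. It satisfies $\inf_VF_\lambda(\bW,V)\ge\inf_V\Psi_\lambda(V)-\eta$. The left side is at most $C$, which proves (\ref{dual}).

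\emph{Step 2: a path of test channels.} Fix $\eta>0$. The function $\Psi_\lambda(V)$ is convex under mixing of test channels. It is also Lipschitz in $\lambda$ uniformly in $V$, since $|\phi_1-\phi_2|\le2\log|\mathcal A|+\log|\mathcal D|+R$. At each point of a sufficiently fine grid in $[0,1]$, use (\ref{dual}) to choose a test channel with $\Psi_\lambda<C+\eta$. Give these channels disjoint output alphabets, and interpolate linearly between neighbours. We obtain a continuous path $p_\lambda(v|d)$ on one finite alphabet $\mathcal V$, whose outputs $V_\lambda$ satisfy
\begin{equation}
\Psi_\lambda(V_\lambda)\le C+2\eta\qquad\text{for all }\lambda\in[0,1]. \label{path}
\end{equation}

\emph{Step 3: a bound at each point of the path.} Consider protocols achieving a key rate $R_K$. Generate $V_\lambda^N$ memorylessly from $D^N$, and define
\begin{align*}
\alpha_\lambda&=\imath(K,V_\lambda^N|J,E^N)-\imath(V_\lambda^N|D^N)-NR,\\
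\beta_\lambda&=\imath(K|J,E^N,V_\lambda^N).
\end{align*}
Fix $\lambda$ and write $V=V_\lambda$. Under any law of $(J,K,A^N)$, put $\Theta=H(B^N|J,K)-H(E^N,V^N|J,K)$. Then
\begin{align*}
H(K,V^N|J,E^N)-H(K|J,B^N)&=[H(B^N|J)-H(E^N|J)]-\Theta,\\
H(K|J,E^N,V^N)-H(K|J,B^N)&=[H(B^N|J)-H(E^N,V^N|J)]-\Theta.
\end{align*}
Apply (F4) to the three differences, with a uniform time index $\sigma$ and
\[
T=(\sigma,J,B^{\sigma-1},E_{\sigma+1}^N),\qquad U=(T,V_{\sigma+1}^N),\qquad W=(U,K).
\]
These variables are nested, and $W-A_\sigma-(B_\sigma,E_\sigma,D_\sigma,V_\sigma)$ is a Markov chain. Comparison with (\ref{e1}) and (\ref{e2}) gives
\begin{equation}
\lambda\big[H(K,V^N|J,E^N)-H(V^N|D^N)-NR\big]+\mu H(K|J,E^N,V^N)=NF_\lambda(\bW,V)+H(K|J,B^N), \label{sl}
\end{equation}
where $F_\lambda$ is evaluated with the law of $A_\sigma$ as input.

There is a function $\ell$ such that $F_\lambda(\bW,V)\le\Ex\,\ell(A)$ for all input laws and all $\bW$, and such that $\sum_i\ell(A_i)\lesssim N\Psi_\lambda(V)$ under the true law. In the channel model, take the constant $\Psi_\lambda(V)$. In the source model, $\sup_{\bW}F_\lambda$ is concave in the input law, and we take a supporting function at $p_A$.

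Let $\varepsilon(J,K,A^N)$ be Bob's conditional error probability. By (\ref{sl}) and Fano's inequality, Lemma \ref{l:typ} applies with $M=(J,K)$,
\[
\Xi=\lambda(\alpha_\lambda+NR)+\mu\beta_\lambda\quad\text{and}\quad\psi=\lambda NR+\sum_i\ell(A_i)+1+NR_K\,\varepsilon(J,K,A^N).
\]
Together with (\ref{path}), it yields, for each fixed $\lambda$,
\begin{equation}
\lambda\alpha_\lambda+(1-\lambda)\beta_\lambda\lesssim N(C+2\eta). \label{point}
\end{equation}

\emph{Step 4: a point where both terms are small.} Choose $\theta>0$ so small that Hamming balls of radius $2\theta N$ in $\mathcal V^N$ have at most $2^{N\eta/2}$ elements. Choose $0=\lambda_0<\cdots<\lambda_n=1$ so that neighbouring test channels are within $\theta$ in total variation for every $d$. Given $D^N$, couple the sequences $V_{\lambda_j}^N$ independently across letters, so that neighbours differ in each letter with probability at most $\theta$.

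With probability tending to one, $V_{\lambda_{j-1}}^N$ then lies in the ball around $V_{\lambda_j}^N$. By (F2) and (F1),
\begin{equation}
\beta_{\lambda_j}\lesssim\imath(K|J,E^N,V_{\lambda_j}^N,V_{\lambda_{j-1}}^N)+N\eta/2\lesssim\beta_{\lambda_{j-1}}+N\eta/2. \label{step}
\end{equation}
Put $\rho=C+3\eta$. By (\ref{point}) and (\ref{step}), the following hold simultaneously for all $j$, with probability tending to one:
\[
\beta_0\le N\rho,\qquad\alpha_1\le N\rho,\qquad\min\{\alpha_{\lambda_j},\beta_{\lambda_j}\}\le N\rho,\qquad\beta_{\lambda_j}\le\beta_{\lambda_{j-1}}+N\eta\ \ (j\ge1).
\]
On this event, take the least $j$ with $\alpha_{\lambda_j}\le N\rho$. Either $j=0$ or $\beta_{\lambda_{j-1}}\le N\rho$. In both cases, $\beta_{\lambda_j}\le N(\rho+\eta)$.

The quantities $N^{-1}\imath(V_{\lambda_j}^N|D^N)$ lie in a bounded interval that does not depend on $N$. Divide it into pieces of length $\eta$. By the pigeonhole principle, there is a $\gamma>0$ such that, for every large $N$, some $j$ and $s$ satisfy
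\[
P\Big(\alpha_{\lambda_j}\le N\rho,\ \ \beta_{\lambda_j}\le N(\rho+\eta),\ \ Ns\le\imath(V_{\lambda_j}^N|D^N)\le N(s+\eta)\Big)\ge\gamma .
\]
This event implies (\ref{ga}) and (\ref{gb}) with $X=K$, $Y=(J,E^N)$, constant $Q$ and $r=\rho+\eta$. Lemma \ref{l:att} provides an attack and a list of size at most $(3N)^22^{N(C+4\eta)}$ that contains $K$ with probability at least $\gamma-o(1)$. By (\ref{sec}), this probability is at most $(3N)^22^{N(C+4\eta)-\lfloor NR_K\rfloor}+o(1)$. Hence $R_K\le C+4\eta$, and $\eta$ is arbitrary. \hfill$\blacksquare$

\section{Evaluation of the Formulas}\label{App4}
Given $\eta>0$, the maximum over Alice's choices in (\ref{main}) or (\ref{dual}) can be restricted, with error at most $\eta$, to the finite grids used above. Their size $n$ is determined by $\eta$ and the source alphabets through (F3).

Fix a value $q$, one spy $k$, and the other spies' test channels. Up to an additive constant, each of the $n$ payoffs is a sum over $v_k$ of a positively homogeneous function of the vector $(p(v_k|d_k,q))_{d_k}$. Carath\'eodory's theorem for cones preserves these $n$ sums and the $|\mathcal D_k|$ normalizations with at most $|\mathcal D_k|+n$ letters. After doing this for each $q$ and $k$ in turn, we may also take $|\mathcal Q|\le n+1$.

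Thus $\Delta^*$ and $C$ are within $\eta$ of finite-dimensional optimizations of explicit, uniformly continuous functions over compact sets. They can therefore be computed to any prescribed accuracy.

\end{document}
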